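# One Sample Decides: Regularisation Paths, Resonance and Regular Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, the normalised regularisation path of a linear classifier converges for exponential and power-law losses, but may oscillate for others. We ask what convergence on a *single* sample reveals about the loss. We determine exactly the samples on which it forces the loss to be rapidly varying, regularly varying with negative index, or in de Haan's class. Neither convexity nor differentiability is assumed, and the only obstruction is an explicit resonance between the margins. A zero-one law follows: with at least three points in dimension at least two, the path of a fat-tailed loss converges either on every separable sample or on almost none. With at least four points in dimension at least three, one exceptional null set serves all fat-tailed losses at once. For the penalised estimator, a fixed three-point sample decides convergence for every loss.

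## Introduction

When a sample is separable, the regularised estimate diverges as the regularisation vanishes, and the classifier is determined by its direction. (Rosset et al., 2003) proved that this direction maximises the margin in the limit if the loss is rapidly varying. (Buet-Golfouse, 2021) examined losses that fail this criterion and related them to regular variation and to fat-tailed latent noise. That analysis assumes that the ratios $\ell(at)/\ell(t)$ have limits, and its Section 3.3 notes that some such assumption is needed. Our starting point is that the classifier may supply the missing assumption itself, simply by converging.

Earlier work mostly runs from the loss to the limit. (Nacson et al., 2019) treat super-polynomial tails under a non-oscillation hypothesis. For convex losses, (Ji et al., 2020) show that gradient descent converges in direction exactly when the regularisation path does. They also prove convergence for exponential and polynomial tails, and construct one loss for which it fails. (Wang et al., 2022) identify the limit for power tails as the maximiser of a power mean of the margins. In the opposite direction, the closest result we know of comes from portfolio choice: (Huberman and Ross, 1983) show that convergence of long-horizon optimal policies requires regular variation of marginal utility.

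Deducing regular variation from the existence of one limit is the subject of Mercerian theorems; see (Jordan, 1974; Drasin and Shea, 1976; Bingham and Inoue, 2000) and Chapter 5 of (Bingham et al., 1987). We borrow their plan of passing to a limiting convolution equation, and our non-resonance condition is a vector analogue of Jordan's hypothesis on the Mellin transform. Those theorems do not apply directly, since we start from inequalities between values of a possibly non-smooth, non-convex loss.

**Contributions** We answer three questions.

- *On which samples does convergence force regularity of the loss?* Exactly the non-resonant ones (Theorem 1). This is our main result.
- *Are such samples typical?* They are, so convergence on one generic sample implies convergence on all (Theorem 2).
- *Does it matter whether the norm is constrained or penalised?* Not if the tail of the loss is convex. Otherwise it can, but one explicit sample remains decisive (Theorem 3).

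**Setup and definitions** A sample consists of vectors $z_i=y_ih(\mathbf x_i)\in\mathbb R^d$, $i=1,\dots,n$, where $y_i=\pm1$ is a label and $h$ a feature map. Fix $1<p<\infty$. Let $\mathbb S$ be the unit sphere of $\|\cdot\|_p$, write $m_i(v)=z_i^Tv$, and let $\mathbb S_+$ be the set of $v\in\mathbb S$ whose margins $m_i(v)$ are all positive. Samples are always separable, that is, $\mathbb S_+\ne\emptyset$.

A *loss* is a continuous non-increasing function $\ell:\mathbb R\to(0,\infty)$ tending to $0$ at $+\infty$. A *path* is any choice of
$$v_B\in\arg\min_{v\in\mathbb S}\sum_i\ell(Bm_i(v)),\qquad B>0,\tag{1}$$
and convergence refers to $B\to\infty$. The minimum tends to $0$, so $v_B\in\mathbb S_+$ for large $B$.

Define a finite measure $\mu$ on $\mathbb R$ by $\mu(s,\infty)=\ell(e^s)$. The *index* of the loss is
$$\xi(\ell)=\sup\Big\{\sigma\ge0:\int e^{\sigma y}\,d\mu(y)<\infty\Big\}\in[0,\infty],$$
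and the loss is *fat-tailed* if its index is finite.

For $0<\xi<\infty$ let $M_\xi(m)=(\frac1n\sum_i m_i^{-\xi})^{-1/\xi}$. Let $M_0$ be the geometric mean and $M_\infty$ the minimum. These functions are concave, homogeneous and continuous on $[0,\infty)^n$, and vanish on its boundary. By strict convexity of the norm, $M_\xi(m(v))$ has a unique maximiser $u_\xi$ on $\mathbb S_+$. Thus $u_\infty$ is the maximal margin classifier. The points attaining its smallest margin are the *support vectors*.

## 1. A sufficient condition for convergence

**Definition 1.** For $0\le\xi<\infty$, a loss belongs to $\mathcal D_\xi$ if there is a positive function $A$ such that
$$\lim_{t\to\infty}\frac{\ell(t)-\ell(xt)}{A(t)}=\int_1^x r^{-\xi-1}\,dr\qquad\text{for all }x>0.\tag{2}$$
It belongs to $\mathcal D_\infty$ if $\ell(xt)/\ell(t)\to0$ for all $x>1$. We set $\mathcal D=\bigcup_{\xi\in[0,\infty]}\mathcal D_\xi$.

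For $0<\xi<\infty$, condition (2) is regular variation with index $-\xi$. For $\xi=0$ it says that $-\ell$ lies in de Haan's class $\Pi$; see Appendix B of (de Haan and Ferreira, 2006). In terms of $\mu$, it says that $\mu(s+\cdot)/A(e^s)\to e^{-\xi x}dx$ vaguely. By the ratio test, losses in $\mathcal D_\xi$ have index $\xi$.

The following is a routine extension of the results of (Rosset et al., 2003; Ji et al., 2020; Wang et al., 2022). Its proof introduces the inequality on which the rest of the paper relies.

**Proposition 1.** *If $\ell\in\mathcal D_\xi$, then on every sample all minimisers in (1) converge to $u_\xi$.*

*Proof.* Suppose $v_{B_k}\to u$ with $B_k\to\infty$, so that $m_i(u)\geq0$. Take $v\in\mathbb S_+$, put $c_i=\log m_i(v)$, and take real $b_i$ with $e^{b_i}>m_i(u)$. Optimality and monotonicity give, for $s=\log B_k$ and large $k$,
$$\sum_i\ell(e^{s+b_i})\le\sum_i\ell(e^{s+c_i}).\tag{3}$$
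With the compactly supported function $\varphi(x)=\sum_i(\mathbf 1_{x>c_i}-\mathbf 1_{x>b_i})$, this reads
$$\int\varphi(y-s)\,d\mu(y)\ge0.\tag{4}$$
Write
$$\hat\varphi(\sigma)=\int\varphi(x)e^{-\sigma x}dx=\sum_i\int_{c_i}^{b_i}e^{-\sigma x}dx.$$
If $\xi<\infty$, dividing (4) by $A(e^s)$ gives $\hat\varphi(\xi)\ge0$ in the limit. This is equivalent to $M_\xi(e^b)\ge M_\xi(e^c)$. If $\xi=\infty$, the same conclusion follows from the consequence
$$\ell(e^{s+\min b})\le n\,\ell(e^{s+\min c})\tag{5}$$
of (3). Letting $e^{b_i}\downarrow m_i(u)$ yields $M_\xi(m(u))\ge M_\xi(m(v))>0$. Hence $u=u_\xi$. □

## 2. The necessary condition on a single sample

Fix a sample and $\xi\in[0,\infty]$, and write $u=u_\xi$. For $v\in\mathbb R^d$ near $u$, put $a_i(v)=\log(z_i^Tv/\|v\|_p)$, and let $a_i=a_i(u)$. The gradient of $a_i(\cdot)$ at $u$ is
$$w_i=\frac{z_i}{m_i(u)}-J(u),\qquad J(u)_j=\operatorname{sign}(u_j)|u_j|^{p-1}.$$
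Consider the entire function
$$\Phi(\zeta)=\sum_ie^{-\zeta a_i}w_i\in\mathbb C^d.$$
For real $\sigma$, the vector $\Phi(\sigma)$ is the gradient at $v=u$ of
$$\sum_i\int_{a_i}^{a_i(v)}e^{-\sigma x}dx.\tag{6}$$
In particular, $\Phi(\xi)=0$ when $\xi$ is finite.

**Definition 2.** The sample is *resonant* at a finite $\xi$ if $\Phi(\xi+\mathrm i\tau)=0$ for some real $\tau\neq0$, or if $\Phi'(\xi)=\Phi''(\xi)=0$. It is resonant at $\xi=\infty$ if $\sum_{i\in S}w_i=0$, where $S$ indexes the support vectors.

**Theorem 1.** *Fix a sample and $\xi\in[0,\infty]$.*

*(a) If the sample is not resonant at $\xi$, every loss of index $\xi$ having a convergent path on this sample belongs to $\mathcal D_\xi$. Its paths then converge on all samples.*

*(b) If the sample is resonant at $\xi$, there is a convex loss of index $\xi$, outside $\mathcal D$, all of whose paths converge on this sample.*

For (a), we show that the rescaled translates of $\mu$ are precompact, derive an equation for their limits, and solve it.

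### 2.1. A mass inequality

For $K>0$, divide the line into blocks $I_k=((2k-1)K,(2k+1)K]$.

**Proposition 2.** *Let $\varphi$ be bounded, measurable and zero outside $[-K,K]$, and suppose (4) holds for all $s\ge s_0$. Let $\sigma\in\mathbb R$ satisfy $\hat\varphi(\sigma)<0$, and put $H_k=\int_{I_k}e^{\sigma y}d\mu(y)$. Then, for $l>j\ge s_0/(2K)$,*
$$\sum_{j<k<l}H_k\le C(H_j+H_l),\qquad C=\frac{\int|\varphi(x)|e^{-\sigma x}dx}{|\hat\varphi(\sigma)|}.\tag{7}$$

*Proof.* Multiply (4) by $e^{\sigma s}$ and integrate over $s\in[2jK,2lK]$:
$$0\le\int e^{\sigma y}\left[\int_{y-2lK}^{y-2jK}\varphi(x)e^{-\sigma x}dx\right]d\mu(y).$$
The bracket equals $\hat\varphi(\sigma)$ on the blocks strictly between $I_j$ and $I_l$. It is at most $\int|\varphi|e^{-\sigma x}dx$ on $I_j\cup I_l$, and it vanishes elsewhere. □

This already identifies the limit.

**Proposition 3.** *For any loss and any sample, a convergent path has limit $u_{\xi(\ell)}$.*

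*Proof.* Write $\xi=\xi(\ell)$ and use the notation of Proposition 1. Now (3), (4) and (5) hold for *all* large $s$, and it again suffices to show $M_\xi(e^b)\ge M_\xi(e^c)$.

Let $\xi=\infty$. If $\min b<\min c$, iterating (5) bounds $\ell(t)$ from below by a fixed negative power of $t$ along a geometric sequence. This contradicts Markov's inequality.

Let $\xi<\infty$ and suppose $\hat\varphi(\xi)<0$. Then (7) holds with one constant $C$ for all real $\sigma$ near $\xi$. For $\sigma<\xi$ the sums $T_j=\sum_{k\ge j}H_k$ are finite. Letting $l\to\infty$ gives $T_{j+1}\le C(T_j-T_{j+1})$, that is, $T_{j+1}\le\frac C{1+C}T_j$. Hence $\int_0^\infty e^{(\sigma+\delta)y}d\mu(y)<\infty$ for some $\delta>0$ independent of $\sigma$. Taking $\sigma>\xi-\delta$ contradicts the definition of $\xi$. □

### 2.2. Limits of translates

Until the end of Section 2.4, the sample is not resonant at $\xi$, and $\ell$ is a loss of index $\xi$ with a convergent path. The limit is $u=u_\xi$ by Proposition 3. Non-resonance implies $\Phi\not\equiv0$, so the zeros of $\Phi$ are isolated. Fix $K=1+\max_i|a_i|$ and put $N_k=\mu(I_k)$.

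**Proposition 4.** *Let $\sigma$ be real with $\Phi(\sigma)\ne0$. There is $C_\sigma$ such that*
$$N_k\le C_\sigma e^{-2\sigma K(k-j)}N_j\tag{8}$$
*for all sufficiently large $j,k$ with $k\ge j$ if $\sigma<\xi$, and with $k\le j$ if $\sigma>\xi$. Moreover, $N_j>0$ for large $j$.*

*Proof.* There are $v$ arbitrarily near $u$ at which (6) is positive. Taking $c_i=a_i(v)$ and $b_i$ slightly above $a_i$ gives a function $\varphi$ to which Proposition 2 applies.

If $\sigma<\xi$, then $H_l\to0$, and (7) gives $H_k\le CH_j$ for $k>j$.

If $\sigma>\xi$, then $\sum_{k\geq0}H_k=\infty$. Fix $j_0\geq s_0/(2K)$. For large $j$, the sum $\sum_{j_0<k<j}H_k$ exceeds $2CH_{j_0}$, so by (7) it is at most $2CH_j$.

Since $H_k$ is within a factor $e^{|\sigma|K}$ of $e^{2\sigma Kk}N_k$, we obtain (8). Finally, if $N_j=0$ for some large $j$, then (8) with $\sigma<\xi$ would make $\ell$ vanish eventually. □

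**Proposition 5.** *Let $\Omega$ be $\mathbb R$ or $(0,\infty)$. Suppose $s_k\to\infty$, $A_k>0$ and $\mu(s_k+\cdot)/A_k\to\nu$ vaguely on $\Omega$. Let $\psi$ be a continuous probability density supported in $[-\eta,\eta]$, and define $G(x)=\int\psi(y-x)\,d\nu(y)$ when $[x-\eta,x+\eta]\subset\Omega$. Then, wherever all terms are defined,*
$$\sum_iG(x+a_i)\,w_i=0.\tag{9}$$

*Proof.* Take $v$ near $u$, $c_i=a_i(v)$, and $b_i$ slightly above $a_i$. Integrate (4) against $\psi(s-s_k-x)\,ds/A_k$. Since $\varphi*\psi$ is continuous and compactly supported, letting $k\to\infty$ gives
$$\sum_i\int_{c_i}^{b_i}G(x+r)\,dr\ge0.$$
Let $b_i\downarrow a_i$. The function $v\mapsto\sum_i\int_{a_i}^{a_i(v)}G(x+r)\,dr$ then has a local maximum at $u$. As $G$ is continuous, its gradient there is the left side of (9). □

### 2.3. The case of a finite index

We solve (9) with the classical Carleman transform.

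**Proposition 6.** *Let $\xi<\infty$. Let $G\ge0$ be a continuous solution of (9) on $\mathbb R$ with $G(x)\le C_\epsilon e^{-\xi x+\epsilon|x|}$ for every $\epsilon>0$. Then $G$ is a multiple of $e^{-\xi x}$.*

*Proof.* Define
$$L(\zeta)=\int_0^\infty G(x)e^{\zeta x}dx\quad(\operatorname{Re}\zeta<\xi),\qquad L(\zeta)=-\int_{-\infty}^0G(x)e^{\zeta x}dx\quad(\operatorname{Re}\zeta>\xi).$$
Integrating (9) against $e^{\zeta x}$ over the relevant half-line gives, in both half-planes,
$$\Phi(\zeta)L(\zeta)=\sum_ie^{-\zeta a_i}w_i\int_0^{a_i}G(x)e^{\zeta x}dx.$$
The right side is entire. Dividing by a coordinate of $\Phi$ that is not identically zero extends $L$ meromorphically to $\mathbb C$, and the vector identity persists. The poles of $L$ therefore lie on the line $\operatorname{Re}\zeta=\xi$, at zeros of the whole vector $\Phi$. By non-resonance, the only such zero is $\xi$, and $\Phi$ vanishes there to an order $r\le2$.

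For $k<r$, the function $x^ke^{-\xi x}$ solves (9) and has transform $k!/(\xi-\zeta)^{k+1}$. Subtracting a combination of these from $G$ gives a solution $G_0$ whose transform $L_0$ is entire. It is a quotient of entire functions of exponential type, so it has finite order by Hadamard's factorisation theorem. Also,
$$|L_0(\zeta)|\le \frac{C}{|\operatorname{Re}\zeta-\xi|-1/2}\qquad\text{for }|\operatorname{Re}\zeta-\xi|\ge1.$$
By the Phragmén–Lindelöf principle, $L_0$ is bounded in the remaining strip. Liouville's theorem gives $L_0=0$, hence $G_0=0$.

Thus $G(x)=(\alpha_0+\alpha_1x)e^{-\xi x}$, and non-negativity on $\mathbb R$ forces $\alpha_1=0$. □

*Proof of Theorem 1(a) for $\xi<\infty$.* Let $j(s)$ be the index of the block containing $s$, and put $\nu_s=\mu(s+\cdot)/N_{j(s)}$. Apply (8) with $\sigma$ arbitrarily close to $\xi$ on either side. It shows that every sequence $s\to\infty$ has a subsequence along which $\nu_s$ converges vaguely on $\mathbb R$, and that the limit satisfies
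$$\nu[x-1,x+1]\le C_\epsilon e^{-\xi x+\epsilon|x|}\qquad\text{for every }\epsilon>0.$$
The normalisation also gives $\nu[-2K,2K]\ge1$.

By Propositions 5 and 6, every mollification of $\nu$ is a multiple of $e^{-\xi x}$. So $\nu$ is a positive multiple of $e^{-\xi x}dx$. It follows that $\mu(s+\cdot)/\mu(s,s+1]$ converges vaguely, as $s\to\infty$, to $e^{-\xi x}dx/\int_0^1e^{-\xi r}dr$. Hence $\ell\in\mathcal D_\xi$. □

### 2.4. The case of an infinite index

Let $a_*=\min_ia_i$ and $g=\min_{i\notin S}(a_i-a_*)$, with $g=1$ if every point is a support vector.

*Proof of Theorem 1(a) for $\xi=\infty$.* Apply (8) to the first block $I_j$ lying to the right of $s$, for which $N_j\le\ell(e^s)$, and sum over $k$. For arbitrarily large $\sigma$ we obtain
$$\ell(e^{s+x})\le C'_\sigma e^{-\sigma x}\ell(e^s)\qquad(x\ge0,\ s\ge s_\sigma).\tag{10}$$

Suppose $\ell\notin\mathcal D_\infty$. Then $\ell(e^{s_k+\delta})\ge c\,\ell(e^{s_k})$ for some $c,\delta>0$ and $s_k\to\infty$. On $(0,\infty)$, the measures $\mu(s_k+\cdot)/\ell(e^{s_k})$ are probability measures. Let $\nu$ be a subsequential vague limit there. By (10) no mass escapes to $+\infty$, so $\nu[\delta,\infty)\ge c$, and the tail of $\nu$ decays faster than any exponential.

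Define $G$ as in Proposition 5 with $\eta<\delta/4$, and put $T(x)=\int_x^\infty G$. Then $T(\delta/2)\ge c$, and $T$ also decays faster than any exponential. Equation (9) gives, for $x>\eta$,
$$G(x)\sum_{i\in S}w_i=-\sum_{i\notin S}G(x+a_i-a_*)\,w_i.$$
Since $\sum_{i\in S}w_i\ne0$, taking norms and integrating gives $T(x)\le CT(x+g)$ for some $C>0$. Hence $T(\delta/2+kg)\ge cC^{-k}$ for all $k$, a contradiction. □

### 2.5. Resonant samples

**Proposition 7.** *Let $\rho$ be positive and integrable on $[s_0,\infty)$, with $e^{-s}\rho(s)$ non-increasing and*
$$\sum_i\rho(s+a_i)\,w_i=o\Big(\sum_i\rho(s+a_i)\Big).\tag{11}$$
*Put $\ell(t)=\int_{\log t}^\infty\rho$ for $t\ge e^{s_0}$, and continue it to the left with slope $-e^{-s_0}\rho(s_0)$. Then $\ell$ is a convex loss, and all minimisers in (1) converge to $u$.*

*Proof.* The slope $-\rho(\log t)/t$ is non-decreasing, so $\ell$ is convex. For large $B=e^s$, the subgradient inequality gives
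$$0\ge\sum_i\big[\ell(Bm_i(v_B))-\ell(Bm_i(u))\big]\ge\sum_i\rho(s+a_i)\big(1-J(u)^Tv_B-w_i^Tv_B\big).$$
By (11), $J(u)^Tv_B\ge1-o(1)$. Hölder's inequality gives $J(u)^Tv\le1$ on $\mathbb S$, with equality only at $u$. Hence $v_B\to u$. □

*Proof of Theorem 1(b).* For finite $\xi$, take $\rho(s)=s^{-3}e^{-\xi s}q(s)$ on $[1,\infty)$, with $q$ chosen as follows.

- If $\Phi(\xi+\mathrm i\tau)=0$ with $\tau\neq0$, let $q(s)=1+|\tau|+\cos\tau s$. Then $\sum_ie^{-\xi a_i}q(s+a_i)w_i=0$.
- Otherwise $\Phi(\xi)=\Phi'(\xi)=\Phi''(\xi)=0$, and we let $q(s)=1+(\sqrt s\sin\sqrt s)^2$. Since $q'''(s)=O(s^{-1/2})$, Taylor's formula shows that the same sum is $O(s^{-1/2})$.

In both cases $q$ is bounded away from zero, $q(s)=O(s)$, and $|q'|\le q$. For the last bound in the second case, note that $\sqrt s\sin\sqrt s$ is $1$-Lipschitz. Since also $(s+a_i)^{-3}\sim s^{-3}$, Proposition 7 applies, and the resulting loss has index $\xi$.

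Along $s_k=2\pi k/|\tau|$ in the first case and $s_k=(\pi k)^2$ in the second, suitably normalised translates of $\mu$ converge to $q(x)e^{-\xi x}dx$ and $(1+x^2/4)e^{-\xi x}dx$ respectively. Neither is a multiple of $e^{-\xi x}dx$, so $\ell\notin\mathcal D$.

For $\xi=\infty$, take $\rho(s)=\exp(s-\lfloor s/g\rfloor^2)$ on $[0,\infty)$. The support vectors cancel in (11), and the other terms are $o(\rho(s+a_*))$. The index is infinite, but
$$\frac{\ell(e^{(k+1/2)g})}{\ell(e^{kg})}\to\frac{e^g-e^{g/2}}{e^g-1}>0,$$
so $\ell\notin\mathcal D$. □

## 3. A zero-one law

We now show that resonance is rare. Null sets refer to Lebesgue measure on $(\mathbb R^d)^n$.

**Proposition 8.** *The following sets of samples are null:*

*(i) for $d\ge2$, $n\ge3$ and a fixed finite $\xi$, those resonant at $\xi$;*

*(ii) for $d\ge3$ and $n\ge4$, those resonant at some finite $\xi$;*

*(iii) those resonant at $\infty$ with at least two support vectors.*

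*Proof.* A sample is recovered from $(u,a,w)$ through $z_i=e^{a_i}(J(u)+w_i)$, where $w_i\in u^\perp$. The pairs $(u,J(u))$ form a $C^1$ manifold of dimension $d-1$: parametrise it by $u$ if $p\ge2$, and by $J(u)$ if $p<2$.

Suppose that $a$, together with the scalar coefficients of $r$ independent linear relations among $w_1,\dots,w_n$, depends smoothly on $k$ real parameters. The corresponding samples form a $C^1$ image of a manifold of dimension $k+(n-r+1)(d-1)$. They form a null set if this is below $nd$, that is, if
$$k<n+(r-1)(d-1).\tag{12}$$

If $\Phi(\xi)=\Phi(\xi+\mathrm i\tau)=0$, we have three relations whose coefficient matrix has columns $e^{-\xi a_i}(1,\cos\tau a_i,\sin\tau a_i)^T$. Three distinct points of a circle are affinely independent. The rank $r$ is therefore the smaller of $3$ and the number of distinct residues of the $a_i$ modulo $2\pi/\tau$. If $r\le2$, then up to countably many choices, $a$ is determined by $\tau$ and $r$ real numbers. The counts are:

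| Rank $r$ | $k$ with $\xi$ fixed | $k$ with $\xi$ free | Right side of (12) |
|---|---|---|---|
| 3 | $n+1$ | $n+2$ | $n+2d-2$ |
| 2 | 3 | 4 | $n+d-1$ |
| 1 | 2 | 3 | $n$ |

So (12) holds under the hypotheses of (i) and (ii) respectively. For a triple zero at $\xi$, the columns are $e^{-\xi a_i}(1,a_i,a_i^2)^T$. The same count applies, with distinct values in place of residues and without the parameter $\tau$.

In (iii), fix $S$. The $a_i$ with $i\in S$ coincide, so $r=1$ and $k=n-|S|+1<n$. □

Propositions 1 and 8 and Theorem 1(a) together give the following.

**Theorem 2.** *(a) Let $d\ge2$, $n\ge3$, and let $\ell$ be fat-tailed. If $\ell\in\mathcal D$, every path converges on every sample. If $\ell\notin\mathcal D$, then on almost every sample no path converges.*

*(b) Let $d\ge3$ and $n\ge4$. There is a null set $\mathcal N$, depending only on $n,d,p$, with the following property. Suppose a loss has a convergent path on one sample outside $\mathcal N$, and either the loss is fat-tailed or the sample has at least two support vectors. Then the loss belongs to $\mathcal D$, and its paths converge on all samples, of every size and dimension.*

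*Remark 1.* The thresholds in Proposition 8(i) are sharp. If $d=1$, all $w_i$ vanish. If $n\le2$, some $\tau\ne0$ gives all the $a_i$ the same residue. In both cases every sample is resonant at every finite $\xi$. The proviso in Theorem 2(b) is also needed: a lone support vector has $w_i=0$, so its sample is resonant at $\infty$.

## 4. Penalisation and gradient descent

(Rosset et al., 2003) and (Buet-Golfouse, 2021) work with
$$\beta_\lambda\in\arg\min_\beta\ \frac1n\sum_i\ell(z_i^T\beta)+\lambda\|\beta\|_p^p.\tag{13}$$
As $\lambda\to0$, the minimum tends to $0$, so all $z_i^T\beta_\lambda$ tend to infinity. The direction $\beta_\lambda/\|\beta_\lambda\|_p$ solves (1) with $B=\|\beta_\lambda\|_p$, so Propositions 1 and 7 apply to it. The converse statements need more care, because $\|\beta_\lambda\|_p$ may skip values.

### 4.1. Convex tails

**Proposition 9.** *For losses that are convex on some half-line $[t_0,\infty)$, Proposition 3 and Theorems 1 and 2 hold with $\beta_\lambda/\|\beta_\lambda\|_p$ in place of the path.*

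*Proof.* For small $\lambda$, all minimisers lie in the convex set $\{\beta:\min_iz_i^T\beta\ge t_0\}$, on which the objective is strictly convex. So $\beta_\lambda$ is unique, and hence continuous in $\lambda$. Its norm therefore takes every large value $B$, at some $\lambda\le\ell(0)/B^p$. Convergence of its direction thus produces a convergent path. □

Now let $p=2$ and $\|z_i\|_2\le1$, and let $\ell$ be convex, differentiable and strictly decreasing, with empirical risk $R$. Consider gradient descent iterates $\beta^{t}$ whose step $\eta\le1/(2R(\beta^0))$ satisfies $R(\beta^{t+1})\le R(\beta^t)-\frac\eta2\|\nabla R(\beta^t)\|_2^2$. Theorem 5 of (Ji et al., 2020) states that these converge in direction if and only if the path converges, with the same limit. Theorems 1(a) and 2 therefore also describe when gradient descent converges in direction.

### 4.2. A loss that skips scales

The convexity hypothesis in Proposition 9 cannot be dropped. Let $p=2$ and $\theta_k=1-1/(k+2)$. Let $\ell=2^{-k}$ on $[2^k,\theta_{k+1}2^{k+1}]$ for $k\ge0$, with linear interpolation in between and $\ell=1$ on $(-\infty,1]$. This loss has index $1$ and lies outside $\mathcal D$.

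**Proposition 10.** *Suppose $\|z_i\|_2\le1$ and the maximal margin $\gamma$ satisfies $\gamma^2>(4n+1)/(4n+4)$. Then, for this loss, $\beta_\lambda/\|\beta_\lambda\|_2\to u_\infty$.*

*Proof.* Put $B=\|\beta_\lambda\|_2$ and choose $k$ with $\theta_k2^k<B\le\theta_{k+1}2^{k+1}$. Every point has loss at least $2^{-k}$. Comparing with $2^ku_\infty/\gamma$ and with $2^{k-1}u_\infty/\gamma$ gives
$$B\le2^k/\gamma,\qquad\lambda4^k\big(\theta_k^2-\tfrac1{4\gamma^2}\big)\le2^{-k}.$$
If some $z_i^T\beta_\lambda\le\theta_k2^k$, that point has loss at least $2^{1-k}$, and the first comparison gives $2^{-k}\le n\lambda4^k(\gamma^{-2}-\theta_k^2)$. Then $(n+1)\theta_k^2\gamma^2\le n+\frac14$, which fails for large $k$. So the normalised margin is eventually at least $\theta_k\gamma$, which tends to $\gamma$. □

These samples have positive measure. For $d\geq2$ and $n\geq3$, the constrained path of this loss diverges on almost all of them, while the penalised estimator converges to the maximal margin classifier.

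### 4.3. A universal test

One sample is nevertheless decisive for (13) whatever the loss. We use the two-point theorem discussed in Section 3.3 of (Buet-Golfouse, 2021); see Section 1.10 of (Bingham et al., 1987). It states that a positive monotone function $U$ is regularly varying if $U(cy)/U(y)$ has a finite positive limit for two multipliers $c$ whose logarithms have an irrational ratio.

**Theorem 3.** *For any loss, the following are equivalent:*

*(i) some choice of $\beta_\lambda$ converges in direction on the sample $\{e_1,2e_2,3e_3\}\subset\mathbb R^3$;*

*(ii) $\ell\in\mathcal D$;*

*(iii) every choice of $\beta_\lambda$ converges in direction on every sample.*

*Proof.* Only (i)⇒(ii) remains. Let $U(y)$ be the largest minimiser of $\ell(t)+|t|^p/y$, and put $V=U^p$. Minimisers are non-negative, $U(y)\to\infty$, and $V(y)\le\ell(0)y$. If $t,t'$ are minimisers at $y<y'$, then
$$\frac{t'^p-t^p}{y'}\le\ell(t)-\ell(t')\le\frac{t'^p-t^p}{y}.\tag{14}$$
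Hence $t\le t'$, and every selection of minimisers has $U$ as its right limit.

With $y=1/(3\lambda)$, problem (13) splits into three such problems, at $y$, $2^py$ and $3^py$. Taking right limits, (i) shows that
$$\big(U(y),\ U(2^py)/2,\ U(3^py)/3\big)$$
converges in direction. The first coordinate of the limit is positive. Otherwise $U(3^py)/U(y)\to\infty$, contradicting $V(y)\le\ell(0)y$. The two-point theorem now shows that $U$ is regularly varying, with some index $\kappa\in[0,1/p]$. In particular, $y(t)=\sup\{y:U(y)\le t\}$ satisfies $U(y(t))\sim t$.

Suppose $\kappa>0$ and put $\xi=1/\kappa-p\ge0$. For $c>0$, sum (14) over a partition of the interval between $y$ and $cy$. Letting $y\to\infty$ and then refining the partition gives
$$\frac{\ell(U(y))-\ell(U(cy))}{V(y)/y}\to\int_1^c\frac{d(r^{p\kappa})}{r}=p\int_1^{c^\kappa}x^{-\xi-1}dx.$$
If $c_1^\kappa<x<c_2^\kappa$, then $xt$ eventually lies between $U(c_1y(t))$ and $U(c_2y(t))$. Monotonicity therefore gives (2) with $A(t)=pV(y(t))/y(t)$.

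Suppose $\kappa=0$. For $0<\delta<1$ and large $y$ we have $V(2y)\le(1+\delta)V(y)$. Summing (14) along $y,2y,4y,\dots$ gives
$$\ell(U(y))\le\frac{2\delta}{1-\delta}\,\frac{V(y)}y.$$
For $0<x<1$, optimality gives $\ell(xU(y))\ge(1-x^p)V(y)/y$. Hence $\ell(U(y))/\ell(xU(y))\to0$ for every such $x$. Since $U(y(t))\sim t$, monotonicity yields $\ell\in\mathcal D_\infty$. □

## 5. Interpretation in terms of latent noise

In the latent model, the label is the sign of $\beta^Th(\mathbf x)+\varepsilon$, where $\varepsilon$ has a continuous symmetric distribution function $0<F<1$. The loss is $\ell=-\log F$. Its increments in the right tail are asymptotic to those of $1-F$, so
$$\xi(\ell)=\sup\{\sigma\ge0:\mathbb E|\varepsilon|^\sigma<\infty\}.$$
By Proposition 3, a limit of the path depends on the noise only through its number of finite moments. If the density of the noise is eventually non-increasing, the loss has a convex tail and Proposition 9 applies.

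**Student and Cauchy noise.** With $k$ degrees of freedom, $1-F(t)$ is asymptotic to a multiple of $t^{-k}$, so the limit is $u_k$. For Cauchy noise it maximises the harmonic mean of the margins, which for $p=2$ is the criterion of distance weighted discrimination (Marron et al., 2007).

**Slow variation is not enough.** A loss equal to $2/\log t$ for large $t$ lies in $\mathcal D_0$, and its path always converges to $u_0$. Compare it with the convex tail
$$\ell(t)=\int_{\log t}^\infty\frac{2+\cos s}{s^2}\,ds\sim\frac2{\log t}.$$
Along multiples of $2\pi$, the normalised translates of $\mu$ converge to $(2+\cos x)\,dx$, so this loss lies outside $\mathcal D$. For $d\geq2$ and $n\geq3$, its path diverges on almost every sample. Two asymptotically equivalent losses can thus fall on opposite sides of the zero-one law, even though all the ratios $\ell(at)/\ell(t)$ converge.

## 6. Conclusion

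Regular variation is usually assumed in order to obtain a limiting classifier. We have shown that the appropriate form of it follows from the existence of that limit on one non-resonant sample, and that non-resonance is the exact condition for this inference. Two cases are not covered. For $p=1$, the limit need not be unique and the norm is not differentiable. For the penalised estimator with a non-convex tail, Theorem 3 exhibits one decisive sample, but we do not have a description of all of them.
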